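# Can Anything Beat Throwing Away Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling every group to the size of the smallest is hard to beat in practice. The theory of maximum-margin classifiers explains why it improves on empirical risk minimization (ERM), but not why better methods are hard to find. We prove that subsampling is optimal for a broad family of light-tailed distributions. We allow any number of groups in any linearly separable position, each with noise density within a bounded factor of a common spherical density. We locate the maximum-margin classifier to within the fluctuation of a one-dimensional sample maximum, with a constant that does not depend on the dimension. When the best possible worst-group error is polynomially small in the minority size $m$, subsampling attains it up to a constant factor. ERM on two classes of sizes $p$ and $m$ loses a factor of order at least $\sqrt{p/m}$. At any larger separation, no learner places the boundary more accurately than subsampling by more than a constant factor, even if it knows the spherical density.

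## 1 Introduction

A classifier trained on groups of very different sizes can be accurate on average and still fail on a small group. A simple remedy is to discard examples until all groups have the same size. Experiments report two things about this remedy (Sagawa et al., 2020; Idrissi et al., 2022). It has lower worst-group error than ERM on the full data. And elaborate methods that keep all the data do not clearly improve on it.

Chaudhuri et al. (2023) explained the first observation using extreme value theory. A large sample reaches further into its tail than a small one, so it pushes the maximum-margin boundary toward the small group. They proved this for two classes, and for a symmetric arrangement of four groups, all exact translates of one spherical distribution. Their comparison leaves the second observation open. Could another learner, perhaps one that uses the discarded data, do much better?

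We show that for light tails it cannot. The reason is easiest to see when the groups are only approximately alike. Multiplying a density by a bounded function can move its mean by a constant, but it moves a deep quantile of a Gaussian tail by much less. The best place to compare two groups is therefore the deepest quantile observed in both. The maximum-margin classifier on balanced data makes this comparison without knowing the tail.

The main difficulty is precision. Errors depend exponentially on the position of the boundary, and in high dimension that position is determined by many support vectors at once. We handle this by counting the support vectors in two ways, one geometric and one probabilistic.

**Contributions.** Our basic result says that the maximum-margin classifier nearly maximizes the margin between deterministic balls whose radii are extreme quantiles (Theorem 1). It is non-asymptotic and allows arbitrary group sizes. It has the following consequences.

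- Subsampling places the boundary with an accuracy that no learner can improve by more than a constant factor (Theorems 2 and 3). For two classes, this holds however large the majority is.
- When the optimal worst-group error is polynomially small in $m$, subsampling is within a dimension-free constant factor of it. ERM loses a power of the imbalance ratio, for both classes and groups (Theorems 4 and 5).
- Bounded support does not make subsampling useless. For uniform noise on a ball, its advantage over ERM grows faster than exponentially with the dimension (Corollary 1).

## 2 Learning setup

There are $k\ge2$ groups. Group $g$ has a label $y_g\in\{-1,+1\}$, a center $\mu_g\in\mathbb R^d$ and $n_g$ training points. All points are independent, and both labels occur. We write $m=\min_g n_g$ and $p=\max_g n_g$.

Let $D$ be a spherically symmetric distribution on $\mathbb R^d$ with a density, and let $\bar F(t)=D\{x:x_1\ge t\}$. We assume that $\bar F$ is strictly decreasing where $0<\bar F<1$, which is automatic for $d\ge2$.

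**Assumption 1 (Comparable noise).** For some $K\ge1$, each point of group $g$ equals $\mu_g$ plus noise whose density with respect to $D$ lies in $[1/K,K]$.

The distortion can differ between groups and need not have any symmetry. It models, for example, an unknown selection bias in how each group was collected. Chaudhuri et al. study $K=1$ in two arrangements:

- *Imbalanced classes:* $p$ negative points centered at $-\mu$ and $m$ positive points centered at $\mu$.
- *Imbalanced groups:* four groups $(y,a)\in\{\pm1\}^2$ with centers $y\mu+a\psi$, where $\mu\perp\psi$ are nonzero. A group has $p$ points if $a=y$ and $m$ points otherwise.

A linear classifier is a pair $\theta=(w,b)$ with $\|w\|=1$. Its worst-group error $\mathbf{wge}(\theta)$ is its largest error probability on a group, and $\mathbf{OPT}=\inf_\theta\mathbf{wge}(\theta)$. Define
$$r_g(\theta)=y_g(w^\top\mu_g+b),\qquad M=\max_\theta\min_g r_g(\theta),\qquad \Delta(\theta)=M-\min_g r_g(\theta).$$
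Thus $M$ is the margin of the centers, and we assume $M>0$. We call $\Delta(\theta)\ge0$ the *shortfall* of $\theta$. It determines the error up to a factor of $K$:
$$K^{-1}\bar F(M-\Delta(\theta))\le\mathbf{wge}(\theta)\le K\bar F(M-\Delta(\theta)).\tag{1}$$
In particular, $\mathbf{OPT}$ is within a factor $K$ of $\bar F(M)$.

**ERM versus subsampling.** On separable data, gradient descent on the logistic loss converges in direction to a maximum-margin separator (Soudry et al., 2018). Following Chaudhuri et al., we let $\theta_{\rm erm}$ be the hard-margin support vector machine (SVM) on all the data. We let $\theta_{\rm ss}$ be the SVM on $m$ randomly chosen points from each group. Our conclusions concern the event that the data are separable. By a union bound, this event has probability at least $1-Kkp\bar F(M)$.

**Why are existing tools not enough?** PAC bounds cannot certify errors below $1/m$, whereas here $\mathbf{OPT}$ is typically $1/p$ or less. One can instead approximate each convex hull by a ball in all directions at once, but the error of that approximation grows with $d$. For Gaussian noise, a shortfall $\Delta$ multiplies the error by about $e^{M\Delta}$. In the regime of interest, losing even a factor $\log d$ in $\Delta$ costs a power of $d$ in the error.

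## 3 Basics of extreme value theory

The *tail function* is $U(x)=\bar F^{-1}(1/x)$, so $U(2)=0$. For smooth distributions of Weibull, Gumbel or Fréchet type, the maximum of $n$ draws is near $U(n)$ and fluctuates on the scale $a(n)=nU'(n)$ (de Haan and Ferreira, 2006). We need only a one-sided growth condition.

**Definition 1.** $D$ has *tail exponent $\xi>0$ beyond $n_0>2$* if $U(\rho x)\le\rho^\xi U(x)$ for all $x\ge n_0$ and $\rho\ge1$.

This implies
$$\bar F(uU(x))\le u^{-1/\xi}/x\qquad(x\ge n_0,\ u\ge1).\tag{2}$$
For smooth $U$, the smallest valid exponent is $\sup_{x\ge n_0}a(x)/U(x)$. So $\xi U$ plays the role of the fluctuation scale. As $n_0$ grows, the exponent tends to $0$ for uniform and Gaussian noise, and to $1/\alpha$ for Student noise with $\alpha$ degrees of freedom.

If $D$ is log-concave, then so is $\bar F$, and $y\mapsto U(e^y)$ is concave. Since this function vanishes at $\log 2$,
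$$U(x)/\log(x/2)\ \text{ is nonincreasing for }x>2.\tag{3}$$
Every log-concave $D$ therefore has tail exponent $1/\log(n_0/2)$ beyond $n_0$. Our optimality results concern the following log-concave distributions.

**Definition 2.** $D$ is *$\kappa$-regular* if its density is proportional to $e^{-V(\|x\|)}$, where $V$ is convex and continuously differentiable on $[0,\infty)$, and $0<V'(2r)\le\kappa V'(r)$ for all $r>0$.

For example, $V(r)=r^q/q$ with $q\ge1$ is $2^{q-1}$-regular in every dimension. This covers exponential and Gaussian tails.

## 4 Analysis of the maximum-margin classifier

Fix $\delta\in(0,1)$ and set
$$B=\frac{200Kk}{\delta},\qquad s=\max\Big\{1,\ \min\Big\{d,\ \frac{d\,U(m)}{M}\Big\}\Big\},\qquad t_g=U(n_g/s).$$
The effective dimension $s\le d$ plays the role of the number of support vectors. The margin of $\theta$ on the balls with centers $\mu_g$ and radii $t_g$ is
$$\Psi(\theta)=\min_g\big(r_g(\theta)-t_g\big),\qquad \Psi^*=\max_\theta\Psi(\theta).$$

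**Theorem 1 (Location of the SVM).** *Suppose that $n_0=m/(Bs)\ge3$, that $D$ has tail exponent $\xi$ beyond $n_0$, and that $\xi\log(Bs)\le1$. With probability at least $1-\delta$, if the data are separable, then*
$$\Psi(\theta_{\rm erm})\ge\Psi^*-\eta,\qquad\text{where}\quad \eta=110\,\xi\,U(p)\log\frac{B\,U(p)}{U(m)}.$$

For log-concave $D$, the single condition
$$m\ge2(Bs)^2\tag{4}$$
implies all the hypotheses, with $\xi=1/\log(n_0/2)\le3/\log m$. The resulting bound has no factor depending on $d$. Since $s$ decreases with $M$, condition (4) even allows $d$ to exceed the number of training points when the centers are far apart.

The proof, in Appendices A and B, studies the projection of a point onto a random convex hull. A Gaussian change of variables shows that if the hull extends far toward the point, the projection lands on a face with many vertices. A thinning argument shows that a face with many vertices cannot lie deep in the tail. Together these bound how far the hull extends.

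## 5 Analysis of subsampling

After subsampling, all the radii are equal and $\Psi^*-\Psi=\Delta$. Applying Theorem 1 to the subsample gives the following.

**Theorem 2 (Accuracy of subsampling).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, if the subsample is separable then $\Delta(\theta_{\rm ss})\le110\,\xi\,U(m)\log B$. In particular, if $D$ is log-concave and (4) holds, then*
$$\Delta(\theta_{\rm ss})\le330\log B\cdot\frac{U(m)}{\log m}.$$

This rate cannot be improved.

**Theorem 3 (No learner does better).** *Let $D$ be $\kappa$-regular and $K>1$. Fix any centers, labels and sample sizes with $m\ge6$ and $M\ge U(m)$. Let $n=m$ if $k=2$, and $n=\sum_g n_g$ otherwise. Set*
$$\tau=\frac{\min\{1,\log K\}}{200\kappa^2}\cdot\frac{U(n)}{\log n}.$$
*There are two instances satisfying Assumption 1, with centers within distance $\tau$ of the given ones, with the following property. Every learner that outputs a linear classifier has shortfall at least $\tau/2$, with probability at least $1/3$, on one of them.*

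For two classes, the two theorems match for every $p$. For more groups, they match whenever $p$ is at most a fixed power of $m$. The lower bound holds near every arrangement of centers and separately for each $D$. It applies to learners that know $D$ and $K$ and have unlimited computation. Subsampling uses neither piece of knowledge and has nothing to tune.

For Gaussian noise, the optimal shortfall is of order $1/\sqrt{\log m}$. Rules based on the bulk of the data need not reach it. For instance, multiply the noise density of both classes by $1+(1-1/K)\operatorname{sign}(\mu^\top x)$. The bisector of the two population means then has the constant shortfall $(1-1/K)\sqrt{2/\pi}$.

## 6 Analysis of imbalanced classes and groups

We now compare with ERM. Write $t_p=U(p/s)$ and $t_m=U(m/s)$.

**Theorem 4 (Shortfall of ERM).** *Suppose $\Psi(\theta_{\rm erm})\ge\Psi^*-\eta$. For imbalanced classes,*
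$$\Big|\Delta(\theta_{\rm erm})-\frac{t_p-t_m}{2}\Big|\le\eta .$$
*For imbalanced groups,*
$$\Delta(\theta_{\rm erm})\ge\frac14\min\Big\{t_p-t_m,\ \frac{\|\psi\|^2}{M},\ M\Big\}-\eta .$$

### 6.1 Gumbel type

The next result converts shortfalls into errors. It also applies when $K=1$.

**Theorem 5 (Constant-factor optimality).** *Let $D$ be $\kappa$-regular. Assume (4), $p>m$, and $m^{-A}\le\bar F(M)\le1/p$. There is a constant $C$, depending only on $A$, $\kappa$ and $B$, such that with probability at least $1-2\delta$, if the data are separable, then*
$$\mathbf{wge}(\theta_{\rm ss})\le C\cdot\mathbf{OPT}.$$
*In the two arrangements of Section 2, on the same event,*
$$\mathbf{wge}(\theta_{\rm erm})\ge C^{-1}(p/m)^\beta\cdot\mathbf{OPT}.$$
*Here $\beta=\frac12$ for imbalanced classes, and $\beta=\frac14\min\big\{1,\frac{\|\psi\|^2}{M(U(p)-U(m))}\big\}$ for imbalanced groups.*

Thus subsampling competes with the best linear classifier chosen with full knowledge of the distributions, even when that classifier's error is far below $1/m$. The Gaussian example of Chaudhuri et al. falls in this regime: there $m$ is a power of $p$, and $\|\mu\|$ and $\|\psi\|$ are of order $\sqrt{\log p}$.

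### 6.2 Weibull type

For uniform noise in one and two dimensions, Chaudhuri et al. find no clear benefit from subsampling. This changes as the dimension grows.

**Corollary 1 (Uniform noise).** *There is an absolute constant $C$ with the following property. Consider imbalanced classes with uniform noise on the unit ball and $\|\mu\|=1$. Fix $d\ge C\log(2/\delta)$, and let $m\to\infty$ and $p/m\to\infty$. Eventually, with probability at least $1-2\delta$,*
$$\mathbf{wge}(\theta_{\rm ss})\le\Big(\frac{C\log(2/\delta)}{d}\Big)^{(d+1)/2}\,\mathbf{wge}(\theta_{\rm erm}).$$

## 7 Discussion

The idea that sample extremes displace the SVM, and the two arrangements studied in Section 6, are due to Chaudhuri et al. (2023). For two classes on the line, they already obtain errors of order $1/p$ for subsampling. We add the comparison with all learners, arbitrary groups with unequal noise, and bounds that do not deteriorate with dimension. Chatterji et al. (2022) prove that undersampling is minimax optimal for additive excess risk in nonparametric classification. Their rates are powers of $1/m$, so they do not address the much smaller errors considered here.

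Importance weights have little effect on separable data (Byrd and Lipton, 2019). This has motivated group-dependent margins (Cao et al., 2019; Kini et al., 2021). Theorem 4 shows that the displacement to be corrected is $(t_p-t_m)/2$, which depends on the unknown tail.

Assumption 1 is closely related to the realizable contamination model of Ma et al. (2024). They show that averaging the sample extremes estimates a univariate Gaussian mean at rate $1/\sqrt{\log n}$ in that model. The principle that extremes resist bounded distortion, and the style of our lower bound, come from that work. Estimating the whole mean vector in high dimension faces computational barriers (Diakonikolas et al., 2026; Verchand et al., 2026). For classification, Theorem 2 reaches the optimal rate with a convex program.

Fresen (2013) approximates random log-concave polytopes in all directions, with dimension-dependent error. Our approach instead combines two known kinds of identity. The first relates the derivative of a projection to face dimensions (Meyer and Woodroofe, 2000), in an exponential form akin to the Wills functional (Vitale, 1996). The second relates the number of support points to the mass they cut off (Vapnik, 1999; Zuyev, 1999; Campi and Garatti, 2008). We have not seen them combined to locate the SVM.

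Our results have several limits. The reference distribution must be spherical, group labels must be available, and we have not optimized constants. Theorem 1 covers polynomial tails only when their exponent is large. Theorem 3 needs $K>1$, since sample means locate exactly Gaussian groups more accurately. It also makes no claim for bounded or heavy-tailed noise. Finding the optimal learner for noise of unknown, non-spherical shape remains open.

# Appendices

Appendix A studies projections onto random polytopes. Appendix B proves Theorem 1. Appendix C proves the lower bound, and Appendix D proves the results of Section 6.

## A Projections onto random polytopes

For a polytope $P\subset\mathbb R^d$ and a point $x$, we use the following notation.

- $h_P(w)=\max_{z\in P}w^\top z$ is the support function.
- $\Pi(x)$ is the point of $P$ nearest to $x$.
- $j(x)$ is the dimension of the face containing $\Pi(x)$ in its relative interior.
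- $w_x$ is the unit vector along $x-\Pi(x)$, with $w_x=0$ if $x\in P$.
- $H(x)=h_P(w_x)=w_x^\top\Pi(x)$.

The map $\Pi$ is 1-Lipschitz and piecewise affine. Its derivative at almost every $x$ is an orthogonal projector of rank $j(x)$.

For a unit vector $e$ and $\nu>0$, define
$$T(\nu)=\nu-\operatorname{dist}(\nu e,P)=\min_{\|w\|\le1}\big\{h_P(w)+\nu(1-w^\top e)\big\}.\tag{5}$$
The minimum is attained at $w_{\nu e}$. Hence $T$ is concave and nondecreasing, and $H(\nu e)$ is the intercept of a supporting line of $T$ at $\nu$. It follows that $H(\nu e)$ is nondecreasing in $\nu$ and equals $T(\nu)-\nu T'(\nu)$ almost everywhere. Since $\operatorname{dist}(\nu e,P)\ge e^\top(\nu e-\Pi(\nu e))$, we also have
$$H(\nu e)\le T(\nu)\le e^\top\Pi(\nu e)\le h_P(e).\tag{6}$$
If $0\in P$, then $H\ge0$. This gives $\|\Pi(x)\|^2\le x^\top\Pi(x)$ and $w_x^\top x\ge0$.

In Lemmas 1 and 2, $\mathcal X$ is a Poisson process whose intensity is finite, spherically symmetric and has a density. We take $P=\operatorname{conv}(\mathcal X\cup\{0\})$, and write $N(u)$ for the expected number of points in $\{z:z_1\ge u\}$.

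**Lemma 1.** *For all $u,\nu>0$,*
$$\Pr\big(H(\nu e)>u\big)\le12\exp\Big(\frac{N(u)}2-\frac{3du}{32\nu}\Big).$$

*Proof.* Let $x\sim\mathcal N(0,\sigma^2I)$ be independent of $\mathcal X$, with $\sigma^2=2\nu^2/d$. Let $\varphi$ be its density.

First fix $P$. The map $x\mapsto x-\Pi(x)/2$ is injective and has Jacobian $2^{-j(x)}$ almost everywhere. So $\int2^{-j(x)}\varphi(x-\Pi(x)/2)\,dx\le1$. Using $\|\Pi\|^2\le x^\top\Pi$ and (6),
$$\frac{\varphi(x-\Pi/2)}{\varphi(x)}=\exp\Big(\frac{x^\top\Pi-\|\Pi\|^2/4}{2\sigma^2}\Big)\ge\exp\Big(\frac{3\|x\|H(x)}{8\sigma^2}\Big).$$
Therefore
$$\mathbb E\Big[2^{-j}\exp\Big(\frac{3\|x\|H}{8\sigma^2}\Big)\Big]\le1.\tag{7}$$

Next fix $x$. If $H>0$, the face containing $\Pi(x)$ in its relative interior has $v\ge j+1$ vertices, all of which belong to $\mathcal X$. Let $\mathcal X'$ be an independent copy of $\mathcal X$. Given $\mathcal X$, it has no point in $\{z:w_x^\top z\ge H\}$ with probability $e^{-N(H)}$. In that case the hull of $\mathcal X\cup\mathcal X'\cup\{0\}$ gives the same projection and the same face. Write $\tilde H$ and $\tilde v$ for the quantities defined by this larger hull. Then
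$$\mathbb E\big[1_{H>0}\,2^{j}e^{-N(H)}\big]\le\mathbb E\big[1_{\tilde H>0}\,2^{\tilde v}\,1\{\text{all }\tilde v\text{ vertices lie in }\mathcal X\}\big]\le1.\tag{8}$$
The last step holds because, given $\mathcal X\cup\mathcal X'$, each point belongs to $\mathcal X$ independently with probability $1/2$.

Applying Cauchy–Schwarz to (7) and (8) eliminates $j$:
$$\mathbb E\Big[1_{H>0}\exp\Big(\frac{3\|x\|H}{16\sigma^2}-\frac{N(H)}2\Big)\Big]\le1.$$
Consider the event that $\|x\|\ge\nu$ and $H(\nu x/\|x\|)>u$. On it, $H(x)>u$ by monotonicity, so the exponent is at least $3du/(32\nu)-N(u)/2$. By spherical symmetry, the event has probability $\Pr(\chi^2_d\ge d/2)\Pr(H(\nu e)>u)$. The first factor is at least $1/12$ by the Paley–Zygmund inequality. ∎

**Lemma 2.** *Let $s_\nu=\max\{1,d/\nu\}$, $\lambda>0$, $S\ge s_\lambda$ and $0<\xi\le1/4$. Suppose $N(u)\le Su^{-1/\xi}$ for $u\ge1$. With probability at least $1-\delta'$, there is a $w$ with $\|w\|\le1$, $w^\top e\ge0$ and*
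$$h_P(w)+\lambda(1-w^\top e)\le\Big(\frac{2^{14}S}{\delta'^4s_\lambda}\Big)^{\xi}.$$

*Proof.* We take $w=w_{\lambda e}$, so the left side is $T(\lambda)$. We have $(T(\nu)/\nu)'=-H(\nu e)/\nu^2$ almost everywhere, and $0\le T\le h_P(e)$. Integrating gives
$$T(\lambda)=\int_1^\infty H(\lambda ye)\,y^{-2}\,dy.\tag{9}$$

For $\nu\ge\lambda$, let $u_\nu=(16S/s_\nu)^\xi\ge1$, so that $N(u_\nu)\le s_\nu/16$. Then
$$\Pr(H(\nu e)>u_\nu)\le12e^{-s_\nu/16}.$$
This is trivial if $s_\nu=1$, and follows from Lemma 1 otherwise. By (6), for $v\ge1$ we also have
$$\Pr(H(\nu e)>vu_\nu)\le N(vu_\nu)\le(s_\nu/16)\,v^{-1/\xi}.$$
Taking the geometric mean of the two bounds gives $\Pr(H(\nu e)>vu_\nu)\le3v^{-1/(2\xi)}$. With $q=1/(4\xi)\ge1$, it follows that
$$\mathbb E\,(H(\nu e)/u_\nu)^q\le1+\int_1^\infty3y^{-2}\,dy=4.$$

Since $u_{\lambda y}\le y^\xi u_\lambda$, Minkowski's inequality in (9) gives $\|T(\lambda)\|_{L^q}\le4^{1/q}u_\lambda/(1-\xi)$. By Markov's inequality, $T(\lambda)\le(4/\delta')^{4\xi}u_\lambda/(1-\xi)$ with probability at least $1-\delta'$. Finally, $1/(1-\xi)\le4^\xi$. ∎

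**Lemma 3.** *Let $z_1,\dots,z_{n+1}$ be independent draws from $D$, and let $\bar z=\mathbb E\max_{i\le n+1}e^\top z_i$. Suppose that*
$$0<t\le\lambda/4\qquad\text{and}\qquad\bar F(t)\ge\frac{4(1+d\bar z/\lambda)}{n+1}.$$
*With probability at least $1/2$, every unit vector $w$ satisfies $\max_{i\le n}w^\top z_i+\lambda(1-w^\top e)\ge t$.*

*Proof.* Let $P$ be the hull of the first $n$ points and $P'$ the hull of all $n+1$. Primes refer to $P'$. By (5), it suffices to show that $T(\lambda)\ge t$ with probability at least $1/2$. Draw $x$ independently and uniformly from the ball of radius $\lambda$. By symmetry, we may take $e=x/\|x\|$.

The divergence of $\Pi'$ is $j'$. The divergence theorem and (6) give
$$\mathbb E\,j'(x)=\frac d\lambda\,\mathbb E\big[e^\top\Pi'(\lambda e)\big]\le\frac{d\bar z}{\lambda}.$$
Call a point *essential* if deleting it increases the distance from $x$ to the hull. By Carathéodory's theorem, at most $j'(x)+1$ of the $n+1$ points are essential. If $x\notin P$ and $w_x^\top z_{n+1}>H(x)$, then $z_{n+1}$ is essential. By exchangeability,
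$$\mathbb E\big[1_{x\notin P}\,\bar F(H(x))\big]\le\frac{1+d\bar z/\lambda}{n+1}\le\frac{\bar F(t)}4 .$$

Hence $\Pr(x\notin P,\ H(x)<t)\le1/4$. Also $\Pr(\|x\|<\lambda/4)\le1/4$. Outside these two events, $T(\lambda)\ge T(\|x\|)\ge t$. Indeed, $T(\|x\|)=\|x\|$ if $x\in P$, and $T(\|x\|)\ge H(x)$ otherwise. ∎

## B Proof of Theorem 1

Note that $\xi\le1/\log B\le1/4$. Translate so that $\mu_1=0$. Let $E$ be the span of the centers, so $\dim E\le k-1$.

For a point $x$ of group $g$, put $z=-y_g(x-\mu_g)$. The margin of $\theta$ at $x$ is then $r_g(\theta)-w^\top z$. The law $Q_g$ of $z$ satisfies $D/K\le Q_g\le KD$. On separable data, write $\hat\theta=(\hat w,\hat b)$ for the SVM and $\gamma>0$ for its margin. It is the unique maximizer of the margin over all $(w,b)$ with $\|w\|\le1$.

**Step 1: Curvature of $\Psi$.** Consider weights $\pi_g\ge0$ that sum to $1/2$ within each label, and let $v_\pi=\sum_g\pi_gy_g\mu_g\in E$. For every $w$,
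$$\max_b\Psi(w,b)=\min_\pi\Big(w^\top v_\pi-\sum_g\pi_gt_g\Big).$$
Let $(w_0,\pi)$ be a saddle point of the expression in parentheses, with $w$ ranging over the unit ball. Since $w^\top v_\pi=\sum_g\pi_gr_g(w,b)$, a classifier attaining $M$ shows that $\|v_\pi\|\ge M>0$. Hence $w_0=v_\pi/\|v_\pi\|\in E$, and some $\theta_0=(w_0,b_0)$ attains $\Psi^*=\|v_\pi\|-\sum_g\pi_gt_g$. Consequently, for every $\theta=(w,b)$,
$$\Psi(\theta)\le\Psi^*-M(1-w^\top w_0).\tag{10}$$

**Step 2: Two couplings.** A Poisson process of intensity $2Kn_gD$ contains one of intensity $2n_gQ_g$. The latter has at least $n_g$ points except with probability $e^{-n_g/4}$. So, outside that event, we can realize the vectors $z$ of group $g$ as points of a Poisson process $\mathcal X_g$ of intensity $2Kn_gD$, independently across groups.

In the other direction, $Q_g$ is a mixture in which $D$ has weight $1/K$. So, except with probability $e^{-n_g/(8K)}$, the vectors of group $g$ include at least $n_g/(2K)$ independent draws from $D$.

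The total failure probability is at most $12Kk/m\le\delta/4$.

**Step 3: The margin is large.** Let $W=\operatorname{span}(w_0)\oplus E^\perp$. Its dimension $d'$ is at least $\max\{1,d-k+2\}\ge d/k$. Project each $\mathcal X_g$ onto $W$, divide it by $t_g$, and take the union over $g$. This is a spherically symmetric Poisson process on $W$. By (2), for $u\ge1$,
$$N(u)=\sum_g2Kn_g\bar F(ut_g)\le Su^{-1/\xi},\qquad S=2Kks.$$

Take $e=w_0$ and $\lambda=\max\{1,M/t_m\}$, where $t_m=U(m/s)$. Since $s^\xi\le3$, we have $U(m)/3\le t_m\le U(m)$. Thus $s_\lambda=\max\{1,d'/\lambda\}$ lies between $s/(3k)$ and $s$.

Apply Lemma 2 in $W$ with $\delta'=\delta/4$, and note that $2^{22}\cdot6Kk^2/\delta^4\le B^4$. We obtain $w\in W$ with $\|w\|\le1$ and $\alpha=w^\top w_0\in[0,1]$, such that every $z$ in every group $g$ satisfies
$$w^\top z\le t_g\big(B^{4\xi}-\lambda(1-\alpha)\big).$$
Now $w^\top\mu_g=\alpha w_0^\top\mu_g$ and $r_g(\theta_0)\ge\Psi^*+t_g$. So the margin of $(w,\alpha b_0)$ on group $g$ is at least
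$$\Psi^*-(B^{4\xi}-1)t_g+(1-\alpha)\big((\lambda-1)t_g-\Psi^*\big).$$
The last term is nonnegative, because $(\lambda-1)t_g\ge(\lambda-1)t_m\ge M-t_m\ge\Psi^*$. Since $\xi\log B\le1$, convexity gives $B^{4\xi}-1\le54\,\xi\log B$. On separable data, therefore,
$$\gamma\ge\Psi^*-54\,\xi\,U(p)\log B.\tag{11}$$

**Step 4: Every group reaches its quantile.** Set
$$\rho_g=\frac{U(n_g)}{U(m)},\qquad x_g=\frac{n_g}{Bs\rho_g},\qquad \ell_g=U(x_g).$$
We have $1\le\rho_g\le(n_g/m)^\xi\le n_g/m$, so $x_g\ge n_0$. Definition 1 gives
$$\ell_g\ge(B\rho_g)^{-\xi}t_g\ge t_g-\xi\,U(p)\log(B\rho_g).\tag{12}$$
We claim that, except with probability $\delta/(4k)$, separability implies
$$r_g(\hat\theta)-\gamma+\tfrac M2(1-\hat w^\top w_0)\ge\ell_g.\tag{13}$$

*Case 1: $M\le8U(n_g)$.* Here $d\le8s\rho_g$. In any data set, at most $d+2$ points have the property that deleting one increases the distance between the two class hulls. This follows from Carathéodory's theorem for the cone generated by the vectors $(y_ix_i,1_{y_i=1},1_{y_i=-1})$.

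Add a fresh point from group $g$. If the original data are separable and the fresh point has margin below $\gamma$ under $\hat\theta$, then it has this property, by uniqueness of the SVM. Exchangeability within the group gives
$$\mathbb E\big[1_{\rm separable}\,\bar F(r_g(\hat\theta)-\gamma)\big]\le K(d+2)/n_g.$$
Since $\bar F(\ell_g)=Bs\rho_g/n_g$, Markov's inequality shows that
$$\Pr\big(\text{separable},\ r_g(\hat\theta)-\gamma<\ell_g\big)\le\frac{K(d+2)}{Bs\rho_g}\le\frac{24K}B\le\frac\delta{4k}.$$

*Case 2: $M>8U(n_g)$.* Here $dU(m)/M\le s$. Let $J=\lceil\log_2(4k/\delta)\rceil\le4k/\delta$. From the draws of $D$ given by Step 2, form $J$ disjoint blocks of size $n=\lfloor n_g/(2KJ)\rfloor\ge1$.

We apply Lemma 3 to each block with $e=w_0$, $\lambda=M/2$ and $t=\ell_g$. The first hypothesis holds because $\ell_g\le U(n_g)\le\lambda/4$. For the second, (2) gives
$$\bar z\le U(n_g)+n_g\int_{U(n_g)}^\infty\bar F\le2U(n_g).$$
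Hence $1+d\bar z/\lambda\le5s\rho_g$, and
$$\frac{4(1+d\bar z/\lambda)}{n+1}\le\frac{40KJs\rho_g}{n_g}\le\bar F(\ell_g).$$
Some block satisfies the conclusion of the lemma, except with probability $2^{-J}\le\delta/(4k)$. Since $r_g(\hat\theta)-\gamma\ge\hat w^\top z$ for every $z$ in the group, (13) follows.

**Step 5: Conclusion.** The failure probabilities sum to less than $\delta$. Combining (11), (12) and (13),
$$\Psi(\hat\theta)\ge\Psi^*-\tfrac\eta2-\tfrac M2(1-\hat w^\top w_0).$$
By (10), $M(1-\hat w^\top w_0)\le\Psi^*-\Psi(\hat\theta)$. Rearranging gives $\Psi^*-\Psi(\hat\theta)\le\eta$. ∎

## C Proof of the lower bound

**Lemma 4.** *Let $D$ be $\kappa$-regular with density $f$. Let $n\ge3$ be real, let $0<\epsilon\le1$, and let $e$ be a unit vector. There is a set $\mathcal G$ with $D(\mathcal G^c)\le1/(10n)$ such that*
$$|\log f(x+\sigma e)-\log f(x)|\le\epsilon\qquad\text{for all }x\in\mathcal G\text{ and }|\sigma|\le\frac{\epsilon\,U(n)}{100\kappa^2\log n}.$$

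*Proof.* Let $L=\log(40n)\le5\log n$ and $y=2\sqrt{L/(d+L)}$. Let $R$ solve $RV'(R)=d+L$. We remove three sets.

First, if $\|x\|\ge2R$, convexity gives $V(\|x\|)-V(\|x\|/2)\ge d+L$. Hence
$$D(\|x\|\ge2R)\le e^{-d-L}\int f(x/2)\,dx=2^de^{-d-L}\le e^{-L}.$$

Second, $D(|e^\top x|>y\|x\|)\le2e^{-L}$. If $y\ge1$, the set is empty. Otherwise $L<d/3$, and each of the two spherical caps has measure at most $e^{-dy^2/2}\le e^{-L}$ (Ball, 1997, Lemma 2.2).

Third, when $y<1$ we also remove the set $\|x\|\le R/20$. There $f(x)\le e^{V(R)-V(0)}f(20x)\le e^{d+L}f(20x)$. So its measure is at most $20^{-d}e^{d+L}\le e^{-L}$.

The remaining set $\mathcal G$ satisfies $D(\mathcal G^c)\le4e^{-L}=1/(10n)$. On it $e^\top x\le2Ry$, so $U(n)\le2Ry$. Therefore $|\sigma|\le\epsilon Ry/(10\kappa^2L)$.

For $x\in\mathcal G$ we have $\big|\|x+\sigma e\|-\|x\|\big|\le2|\sigma|y$. If $y\ge1$, this is the triangle inequality. If $y<1$, the left side is at most $|\sigma|y+\sigma^2/(2\|x\|)\le|\sigma|y+10\sigma^2/R\le2|\sigma|y$.

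Both norms are at most $4R$, and $V'(4R)\le\kappa^2(d+L)/R$. So $\log f$ changes by at most
$$\frac{2|\sigma|y\,\kappa^2(d+L)}R\le\frac{\epsilon\,y^2(d+L)}{5L}\le\epsilon.\qquad∎$$

**Proof of Theorem 3.** Let $e$ be the weight vector of the classifier attaining $M$. Apply Lemma 4 with $\epsilon=\frac12\min\{1,\log K\}$.

For $\sigma=\pm\tau$, define $\tilde f_\sigma(x)=f(x+\sigma e)$ on $\mathcal G\cup(\mathcal G-\sigma e)$, and $\tilde f_\sigma(x)=f(x)$ elsewhere. Then $\tilde f_\sigma/f\in[e^{-\epsilon},e^\epsilon]$. Its normalization $f_\sigma$ therefore satisfies $f_\sigma/f\in[1/K,K]$. The complement of $\mathcal G\cup(\mathcal G-\sigma e)$ has mass at most $1/(10n)$ under both $f$ and $f(\cdot+\sigma e)$. Hence
$$\int|\tilde f_\sigma-f(\cdot+\sigma e)|\le\frac2{10n},\qquad\int|f_\sigma-\tilde f_\sigma|\le\frac1{10n}.$$

Instance $\sigma$ moves some centers by $\sigma e$ and gives those groups noise density $f_\sigma$. The other groups keep noise $D$. If $k=2$ we move one group of size $m$, and otherwise we move all groups.

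Each of the $n$ affected points is within total variation $0.15/n$ of an unmoved point with noise $D$. So the two training sets are within total variation $0.3$ of each other. It remains to show that no classifier has shortfall below $\tau/2$ on both instances. Any learner then fails on one of them with probability at least $0.35$.

Note that $\tau\le U(m)\le M$ by (3). Suppose that such a classifier $(w,b)$ exists.

If $k=2$, say the positive group is moved. The margin of the centers in instance $\sigma$ is $M+\sigma/2$. Instance $+\tau$ forces $r_->M$, and instance $-\tau$ forces $r_+>M-\tau$. The negative center is the same in both, so this contradicts $r_++r_-\le2M-\tau$ in instance $-\tau$.

If all groups are moved, both instances have margin $M$. Step 1 of Appendix B, with all radii set to zero, gives weights with $v_\pi=Me$. Average the $r_g$ with these weights, using instance $-\tau$ for positive groups and instance $+\tau$ for negative groups. The average is $(M-\tau)w^\top e\le M-\tau$. But every term exceeds $M-\tau/2$, a contradiction. ∎

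## D Proofs for imbalanced classes and groups

**Proof of Theorem 4.** In both arrangements $M=\|\mu\|$. For any classifier, the average of the $r_g$ is $w^\top\mu\le M$.

For classes, $\Psi^*=M-(t_p+t_m)/2$. So $\theta_{\rm erm}$ satisfies
$$r_-\ge M+\tfrac12(t_p-t_m)-\eta,\qquad r_+\ge M-\tfrac12(t_p-t_m)-\eta.$$
Together with $r_++r_-\le2M$, this proves the claim.

For groups, let $G$ be the minimum in the statement. Put $c=G/(2\|\psi\|)$. Then $c\le1/2$ and $Mc^2\le G/4$. Consider the classifier with $b=0$ and
$$w=\sqrt{1-c^2}\,\frac{\mu}{\|\mu\|}+c\,\frac{\psi}{\|\psi\|}.$$
It has $r_g\ge M+G/4$ on the majority groups and $r_g\ge M-3G/4$ on the minority groups. Since $G\le t_p-t_m$, we get $\Psi^*\ge M+G/4-t_p$.

Hence $r_g(\theta_{\rm erm})\ge M+G/4-\eta$ on both majority groups. The average over all four groups is at most $M$, so some minority group has $r_g(\theta_{\rm erm})\le M-G/4+\eta$. ∎

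**Proof of Theorem 5.** Apply Lemma 4 with $n=1/\bar F(M)\le m^A$, $\epsilon=1$ and $\sigma=M/(100\kappa^2\log n)$. Integrating $f(x+\sigma e)$ over $\mathcal G\cap\{e^\top x\ge M\}$ gives $\bar F(M+\sigma)\ge0.9\exp(-1)\bar F(M)$. By concavity of $\log\bar F$,
$$\log\frac{\bar F(t)}{\bar F(t')}\le\frac{200\kappa^2A\log m}{M}\,(t'-t)\qquad(t\le t'\le M).\tag{14}$$

We have $p\le m^A$, so (3) gives $U(p)/U(m)\le2A$. Also $U(p)\le M$ and $\xi\le3/\log m$. Hence $\eta\le330M\log(2AB)/\log m$. By (14), a move of at most $\eta$ within $(-\infty,M]$ changes $\bar F$ by a factor of at most some $C_1=C_1(A,\kappa,B)$.

Work on the events of Theorems 1 and 2. Then $\Delta(\theta_{\rm ss})\le\eta$, and (1) gives $\mathbf{wge}(\theta_{\rm ss})\le K^2C_1\mathbf{OPT}$.

For ERM, let $\Gamma=U(p)-U(m)\le M$. Concavity of $y\mapsto U(e^y)$ gives $t_p-t_m\ge\Gamma$. By Theorem 4, $\Delta(\theta_{\rm erm})\ge\max\{0,\beta\Gamma-\eta\}$. Thus $\bar F(M-\Delta(\theta_{\rm erm}))\ge\bar F(M-\beta\Gamma)/C_1$. Using concavity of $\log\bar F$ twice,
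$$\frac{\bar F(M-\beta\Gamma)}{\bar F(M)}\ge\frac{\bar F(U(p)-\beta\Gamma)}{\bar F(U(p))}\ge\Big(\frac pm\Big)^\beta .$$
The claim follows from (1) with $C=B^2C_1\ge K^2C_1$. ∎

**Proof of Corollary 1.** Here $K=M=1$ and $B=400/\delta$, and the data are almost surely separable. Let $\alpha=(d+1)/2$. By the choice of $C$, we may assume $\alpha\ge1500\log B$.

The density of one coordinate is proportional to $(1-t^2)^{\alpha-1}$. So $\bar F(1-y)\sim c_d\,y^\alpha$ as $y\downarrow0$, and $a(x)\sim(1-U(x))/\alpha$. Put $y_m=1-t_m$, which tends to $0$.

By log-concavity, $a/U$ is nonincreasing. We may therefore take $\xi=a(n_0)/U(n_0)\sim B^{1/\alpha}y_m/\alpha$. Eventually the hypotheses of Theorem 1 hold, and
$$\eta\le\frac{300\,y_m\log B}{\alpha}\le\frac{y_m}5 .$$
Since $p/m\to\infty$, we have $t_p-t_m\sim y_m$. By Theorems 1, 2 and 4, with probability at least $1-2\delta$,
$$\Delta(\theta_{\rm ss})\le\frac{300\,y_m\log B}{\alpha},\qquad\Delta(\theta_{\rm erm})\ge\frac{y_m}4 .$$
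Finally, $\mathbf{wge}(\theta)=\bar F(1-\Delta(\theta))$. The ratio of the two errors is thus at most $(1+o(1))\big(1200(\log B)/\alpha\big)^\alpha$, which proves the claim. ∎
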